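# Minimax limits for cumulative incidence curves and two-phase treatment regimes with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase treatment regimes screen treatments on overall survival and then choose among the remaining ones by the cumulative incidence of a priority cause. Zhou et al. (2024) estimate both curves with forests and give them the same guarantee, uniform consistency. We show that the two guarantees cannot be improved to the same extent. Suppose that there are $d$ covariates with an unknown density bounded above and below, that complete follow-up has probability bounded away from zero, and that the survival and censoring curves are Lipschitz in the covariates, uniformly in time. A survival curve that depends on only $k$ known covariates can be estimated at rate $n^{-1/(k+2)}$, whatever $d$ is. For a Lipschitz cumulative incidence curve that depends on only $k$ known covariates, we prove that the minimax integrated error has exact order $n^{-1/(k+2)}+n^{-2/(d+k+2)}$. If only one of the survival and censoring curves is Lipschitz, the second term becomes $n^{-1/d+o(1)}$. The same rates govern the second-phase regret in two-arm trials where both treatments pass the first phase. We also obtain the supremum-norm rates, and we allow Hölder exponents at most one for survival and censoring and any exponent at least as large for the cumulative incidence.

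*Keywords:* cumulative incidence function; covariate-dependent censoring; minimax lower bound; precision medicine.

# 1 Introduction

A patient with severe peripheral artery disease may die or lose a limb, and a treatment recommendation has to account for both. Two curves summarize the outlook. The overall survival (OS) curve gives the chance of avoiding every event. The cumulative incidence function (CIF) gives the chance that a priority cause has occurred first. Zhou et al. (2024) combine them in a two-phase individualized treatment regime (ITR). Phase 1 retains the treatments whose restricted mean survival is within a tolerance of the best, and Phase 2 selects the retained treatment with the smallest area under the CIF. Their Theorems 2 and 3 state uniform consistency of a survival forest and a cumulative incidence forest, and their Theorem 1 states consistency of the value of the regime.

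Consistency does not say how many patients are needed. Their application has 303 patients and more than twenty tailoring variables, so one must hope that the curves of interest are simple, for example that they depend on few covariates. Each forest splits on the curve it estimates. The natural improvement of the theory would therefore give each forest a rate determined by the complexity of its own target.

We show that for the CIF this improvement is impossible for any method, and we determine what is possible instead. Table 1 gives the Lipschitz case.

**Table 1.** Minimax integrated error when the target is Lipschitz and depends on $k$ known covariates out of $d$, under Assumptions 1 and 2 of Section 4.

| Target | Other curves assumed Lipschitz | Minimax error |
|---|---|---|
| OS | none | $n^{-1/(k+2)}$ |
| CIF | OS and censoring | $n^{-1/(k+2)}+n^{-2/(d+k+2)}$ |
| CIF | OS only, or censoring only | $(n^{-1/(k+2)}+n^{-1/d})\,n^{o(1)}$ |

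The first row is a classical benchmark. The second uses the follow-up, density and smoothness assumptions of Zhou et al. (2024). It shows that covariates with no effect on the CIF slow its estimation as soon as there are three of them, even if the analyst knows which they are. The third row gives the cost of dropping either half of their smoothness assumption. With $k=1$ and $d=21$, the three exponents are $1/3$, $1/12$ and $1/21$.

Section 2 reviews earlier work and explains why the two curves behave differently. Section 3 sets out the framework and two estimators. Section 4 states the results, and Section 5 discusses them. All proofs are in the Supplementary Material.

# 2 Background

## 2.1 Rates for survival curves and for targets with complex nuisances

Local Kaplan–Meier estimation goes back to Beran (1981) and Dabrowska (1989). Forest versions are studied by Cui et al. (2022) and Cho et al. (2023), and Ishwaran et al. (2014) develop forests for competing risks. It is well known that covariate-dependent censoring can bias methods based on the Aalen–Johansen (AJ) estimator (Binder et al., 2014). We know of no earlier minimax result for a conditional CIF that is simpler than the survival and censoring curves.

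The closest results concern a $\gamma$-smooth conditional treatment effect in $d$ dimensions. Put $D=2+d/\gamma$. When both nuisance functions have low smoothness $s$, Kennedy et al. (2024) find the exponent $2/\{D+d/(2s)\}$ under conditions on the covariate density. Hou and Li (2026) treat uniform and rough densities, and Liu and Neykov (2026) treat global losses. When only the baseline outcome is smooth and $s\le\gamma\le1$, Gao and Han (2020) obtain the exponent $2/(D+d/s)$, up to logarithms. The CIF turns out to be harder in both situations. With two smooth nuisances its exponent is $2/(D+d/s)$, and with one it is $s/d$.

Several of our tools come from this literature. Second-order bias corrections and mixture lower bounds are due to Robins et al. (2008, 2009). Keeping only well-matched pairs is the device of Gao and Han (2020). Random signs attached to bumps whose squares sum to one are used by Aronow and Lopatto (2026), and Hou and Li (2026) show that a rough covariate density can slow estimation. Ying (2023) points out that continuous-time bias terms involve a total variation norm and need not be products of two uniform errors. One of our lower bounds exploits this fact.

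## 2.2 Why pooling fails for the CIF

If a group of patients shares one survival curve, its Kaplan–Meier estimator is consistent however censoring varies within the group. The analogous statement for the CIF is false.

Suppose that the competing event can occur only at time 1 and censoring only at time 2. Let $S_1$ and $G_1$ be a patient's probabilities of escaping them. Let the priority event occur at time 3, with the same probability $\theta$ for everyone. The pooled AJ estimator of $\theta$ converges to

$$\theta\,\frac{E(S_1)\,E(G_1)}{E(S_1G_1)}. \tag{1}$$

Covariates that leave the CIF unchanged therefore matter if they affect both the competing event and censoring. The question is how much of this bias any procedure can detect and remove.

# 3 Proposed Methods

## 3.1 Framework and Notation

Consider one treatment arm. A patient has covariates $Z\in[0,1]^d$, failure time $T>0$, cause $\epsilon\in\{1,2\}$ and censoring time $C>0$. Cause 1 has priority, and $C$ is independent of $(T,\epsilon)$ given $Z$. We observe $n$ independent copies of $Z$ and $O=(X,\Delta)$, where $X=T\wedge C$ and $\Delta=\epsilon\,1(T\le C)$. Follow-up ends at $\tau$, so if $X>\tau$ only that fact is recorded. Write

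$$S(t\mid z)=\Pr(T>t\mid z),\quad G(t\mid z)=\Pr(C>t\mid z),\quad F_j(t\mid z)=\Pr(T\le t,\epsilon=j\mid z).$$

We use $\|\cdot\|$ for the supremum over $[0,\tau]$ and $|\cdot|$ for the maximum norm on covariates. The CIF will depend on $z$ only through $x=(z_1,\dots,z_k)$, where $0\le k\le d$. Its smoothness is $\gamma$, and that of $S$ and $G$ is $s$, with $0<s\le1$ and $\gamma\ge s$. Set

$$D=2+k/\gamma,\qquad \ell_n=\log n\ \text{ if }k\ge1,\qquad \ell_n=1\ \text{ if }k=0.$$

Thus $n^{-1/D}$ is the usual regression rate (Stone, 1982). For a class $\mathcal P$ of laws, define

$$\mathcal R_1(\mathcal P)=\inf_{\widehat F_1}\sup_{\mathcal P}E\int\|\widehat F_1(\cdot\mid z)-F_1(\cdot\mid z)\|\,dz .$$

Define $\mathcal R_\infty(\mathcal P)$ in the same way, with a supremum over $z$ in place of the integral.

For regimes, consider a trial that assigns $A\in\{0,1\}$ by a fair coin. As in Zhou et al. (2024), let $\phi_1(a,z)$ and $\phi_2(a,z)$ be the areas under $S$ and $F_1$ on $[0,\tau]$ in arm $a$. A regime $\pi$ has value $\mathbb V(\pi)=(V_1(\pi),V_2(\pi))$, where $V_j(\pi)=E\phi_j(\pi(Z),Z)$. For a fixed tolerance $\alpha\in(0,1)$, the optimal regime $\pi^{\rm opt}$ minimizes $\phi_2(a,z)$ among treatments with

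$$B(a,z):=\phi_1(a,z)-(1-\alpha)\max_{a'}\phi_1(a',z)\ge0 .$$

Let $\mathcal R_{\rm ITR}(\mathcal P)$ be the minimax value of $E\{V_2(\widehat\pi)-V_2(\pi^{\rm opt})\}$ over trials in which each arm has a law in $\mathcal P$ and $B(a,z)\ge\alpha\tau/2$ for all $a$ and $z$. The last condition isolates Phase 2.

## 3.2 Proposed Estimators

Both estimators construct nearly unbiased pseudo-curves $\Psi_i$, attached to points $x_i\in[0,1]^k$, and then smooth them.

**The smoother.** Partition $[0,1]^k$ into cubes of side $\bar h$, and each cube into $q_0^k$ equal subcubes, where $q_0$ is the constant in Lemma 4. Let $n_*$ be the smallest number of points in any subcube, and keep the first $n_*$ points of each. In each cube and for each $t$, fit a polynomial of degree $\lceil\gamma\rceil-1$ to the values $\Psi_i(t)$ by least squares. Truncate the result to $[0,1]$, and return zero if $n_*=0$. For $k=0$ the fit is an average.

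**Pseudo-curves from pairs.** Let $\widetilde S,\widetilde G,\widetilde F$ be pilot curves for $S,G,F_1$. With $N_j(t)=1(X\le t,\Delta=j)$, define

$$K_1(t;O)=\int_0^t\frac{1}{\widetilde G(u-)}\Big\{1(X\ge u)\,d(1/\widetilde S)(u)-\frac{d(N_1+N_2)(u)}{\widetilde S(u)}\Big\},$$

$$K_2(t;O)=\frac{1(X>t)}{\widetilde S(t)\widetilde G(t)}-1-K_1(t;O),\qquad W(t;O)=\int_0^t\frac{dN_1(u)}{\widetilde G(u-)} .$$

For two patients, put

$$\Psi(t;O,O')=\int_0^t\{1-K_2(u-;O')\}\,dW(u;O)+\int_0^t\{\widetilde F(t)-\widetilde F(u)\}K_1(u;O)\,dK_2(u;O'). \tag{2}$$

The first term is inverse probability weighting, with the second patient correcting the weight. The second term removes an iterated integral of the two pilot errors. In continuous time that integral can be as large as a single pilot error.

---

**Algorithm 1** The matched-pair estimator

**Parameters:** $\ell=1$ for integrated loss and $\ell=\ell_n$ for supremum loss; $\delta=(\ell/n)^{1/D}+(\ell/n^2)^{1/(D+d/s)}$.

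1. On the first half of the sample, compute the Kaplan–Meier curves $\widetilde S,\widetilde G$ and the AJ curve $\widetilde F$ within cubes of $[0,1]^d$ of side $h_0\asymp n^{-1/(2s+d)}$. If a cube is empty or has $\widetilde S(\tau)\widetilde G(\tau)<M/2$, use $(1,1,0)$ there. Here $M$ is the constant in Assumption 1.
2. Partition $[0,1]^d$ into cells of side $h\asymp\min(\delta^{1/s},n^{-1/d})$. In every cell with at least two patients from the second half, pair the first two.
3. For each pair, compute (2) with the pilot at the first patient's covariates, and attach it to that patient's $x$.
4. Apply the smoother with $\bar h\asymp\delta^{1/\gamma}$ and $\bar h\ge2q_0h$.

---

**Algorithm 2** The small-cell estimator

1. Partition $[0,1]^d$ into cells of side $h$, with $nh^d$ a large multiple of $\log n$.
2. Attach the AJ curve of each cell to the first $k$ coordinates of its center.
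3. Apply the smoother with $\bar h^\gamma\asymp(\log^2n/n)^{\min(1/D,\,s/d)}$ and $\bar h\ge2q_0h$.

---

# 4 Theoretical Properties

Fix $L>0$, $M\in(0,1)$ and $\zeta>1$. Assumptions 1–3, with $s=1$, correspond within an arm to Assumptions 4, 8 and 7 of Zhou et al. (2024). We count patients who complete follow-up as having $X>\tau$. Assumption 4 says that the CIF is simple. Nothing is assumed about smoothness in time, and ties are allowed.

**Assumption 1** (Follow-up). *$\Pr(X>\tau\mid Z=z)\ge M$ for all $z$.*

**Assumption 2** (Covariates). *$Z$ has a density $p$ with $1/\zeta\le p\le\zeta$.*

**Assumption 3** (Smooth survival and censoring). *For all $z,z'$:*

*(S) $\|S(\cdot\mid z)-S(\cdot\mid z')\|\le L|z-z'|^s$;*

*(G) $\|G(\cdot\mid z)-G(\cdot\mid z')\|\le L|z-z'|^s$.*

**Assumption 4** (Simple CIF). *For each $t\le\tau$, $F_1(t\mid z)$ is a $(\gamma,L)$-Hölder function of $x$ alone. That is, with $r=\lceil\gamma\rceil-1$, its partial derivatives of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ are Hölder with exponent $\gamma-r$ and constant $L$.*

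Let $\mathcal P_{SG}$ be the class defined by Assumptions 1–4. The larger classes $\mathcal P_S$ and $\mathcal P_G$ keep only part (S) or part (G) of Assumption 3. Put

$$\nu_2=\min\Big\{\frac1D,\frac{2}{D+d/s}\Big\},\qquad \nu_1=\min\Big\{\frac1D,\frac sd\Big\}.$$

Both equal $1/D$ when $d\le sD$. When $d>sD$, we have $\nu_1<\nu_2<1/D$. In all statements $n\to\infty$ with the other parameters fixed.

## 4.1 Individualized Treatment Regimes

**Theorem 1** (Minimax Phase 2 regret). *For the two-arm trials of Section 3.1,*

$$\mathcal R_{\rm ITR}(\mathcal P_{SG})\asymp n^{-\nu_2},\qquad \mathcal R_{\rm ITR}(\mathcal P_S)=n^{-\nu_1+o(1)},\qquad \mathcal R_{\rm ITR}(\mathcal P_G)=n^{-\nu_1+o(1)} .$$

The regret is one coordinate of $\mathbb V(\widehat\pi)-\mathbb V(\pi^{\rm opt})$, so the lower bounds also apply to the distance in Theorem 1 of Zhou et al. (2024). Their density condition on $B(a,Z)$ at zero holds trivially here, because no patient is near the tolerance boundary.

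## 4.2 Survival and Cumulative Incidence Curves

We first record the benchmark for OS. It is essentially the classical analysis of Beran's estimator.

**Proposition 1.** *Let $\gamma\le1$. Suppose that Assumptions 1 and 2 hold and that Assumption 4 holds for $S$ in place of $F_1$, with no smoothness condition on $G$. The minimax errors for $S$ have order $n^{-1/D}$ in integrated loss and $(\ell_n/n)^{1/D}$ in supremum loss.*

**Theorem 2** (Both nuisance curves smooth). *Under Assumptions 1–4,*

$$\mathcal R_1(\mathcal P_{SG})\asymp n^{-\nu_2},\qquad \mathcal R_\infty(\mathcal P_{SG})\asymp\Big(\frac{\ell_n}{n}\Big)^{1/D}+\Big(\frac{\ell_n}{n^2}\Big)^{1/(D+d/s)} .$$

*Algorithm 1 attains these rates. If $Z$ is known to be uniform, the integrated risk is still at least a constant times $n^{-2/(D-1+d/s)}$.*

For example, let $k=0$ and $s=1$, so that all patients share one CIF. That curve can be estimated at rate $n^{-1/2}$ if and only if $d\le2$. For $d>2$ the rate is $n^{-2/(d+2)}$.

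The lower bound repeats the example in (1) about $h^{-s}$ times during follow-up. Each repetition uses fluctuations of size $h^s$ on covariate cells of side $h$, so the biases add up to $h^s$. Ordinarily, two patients in the same cell could reveal the correlation responsible. We tie that correlation to the unknown covariate density so that it averages to zero whenever two patients are present.

**Theorem 3** (One nuisance curve smooth). *For $\mathcal P=\mathcal P_S$ or $\mathcal P_G$, and every $\varepsilon>0$,*

$$n^{-\nu_1-\varepsilon}\lesssim\mathcal R_1(\mathcal P)\le\mathcal R_\infty(\mathcal P)\lesssim(\log^2n/n)^{\nu_1}.$$

*Algorithm 2 attains the upper bound. The lower bound holds even if $Z$ is known to be uniform.*

Here close pairs no longer improve the exponent. For any $J$, we construct two priors with different CIFs under which the data have exactly the same law, provided that no small neighborhood holds more than $J$ patients. The construction divides follow-up into $J+1$ stages and uses the fact that $J$ patients cannot probe them all.

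# 5 Discussion

The two phases of the regime have different statistical costs. A simple survival curve can be learned without modeling censoring. When $d>sD$, an equally simple CIF cannot be learned at the regression rate, and the loss carries over to the treatment decision. In particular, no splitting rule can give a cumulative incidence forest a worst-case rate that depends only on the covariates affecting the CIF.

The exact exponent in Theorem 2 uses the absence of any smoothness condition in time. The dependence on $d$ does not. Remark 1 gives the lower bound $n^{-4s/(d+4s)}$ for $d>4s$, with uniform covariates and curves that are linear on three fixed time intervals.

Our estimators use knowledge of $s$, $\gamma$ and the relevant coordinates, and we do not claim that existing forests attain their rates. Theorem 1 imposes no margin condition on the Phase 2 contrast. We leave open the case $s>1$, and the exact exponent when $S$ and $G$ have different positive smoothness. In the latter case, inclusion of the classes places the exponent between $\nu_1$ and $\nu_2$, evaluated at the larger smoothness.

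# Supplementary Material

# A Notation

Constants $c,C$ are positive, do not depend on $n$ or on the law, and may change from line to line. We take $n$ large and round side lengths so that their reciprocals are integers. Time integrals are over $(0,t]$. We write $f_-(u)=f(u-)$, and $\|f\|_V$ for $\|f\|$ plus the total variation of $f$ on $[0,\tau]$. Since $\gamma\ge s$, Assumption 4 implies $\|F_1(\cdot\mid z)-F_1(\cdot\mid z')\|\le C|z-z'|^s$.

For a law $P$ of $O$, put $H_j^P(t)=P(X\le t,\Delta=j)$ and $\|P-P'\|=\max_{j=0,1,2}\|H_j^P-H_j^{P'}\|$. Define

$$d\Lambda_j(u)=\frac{dH^P_j(u)}{P(X\ge u)}\quad(j=1,2),\qquad d\Lambda_0(u)=\frac{dH^P_0(u)}{P(X>u)+P(X=u,\Delta=0)},$$

and $\Lambda=\Lambda_1+\Lambda_2$. Let $S^P=\prod(1-d\Lambda)$, $G^P=\prod(1-d\Lambda_0)$ and $F_j^P=\int S^P_-\,d\Lambda_j$. Then $S^P(t)G^P(t)=P(X>t)$. Under independent censoring these functionals return the true curves. At an empirical law they return the Kaplan–Meier and AJ estimators.

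# B Preliminary Results

## B.1 Product-limit functionals

**Lemma 1.** *If $f$ has bounded variation, and $g$ is right-continuous with bounded variation and $g(0)=0$, then $\|\int_0^\cdot f\,dg\|\le2\|f\|_V\|g\|$.*

*Proof.* Write $f$ as a constant plus a difference of nondecreasing functions, and integrate over their level sets. These sets are intervals, and $dg$ gives any interval a mass of absolute value at most $2\|g\|$. □

**Lemma 2.** *If $P(X>\tau)$ and $P'(X>\tau)$ are at least $M/2$, then $\|S^P-S^{P'}\|$, $\|G^P-G^{P'}\|$ and $\|F_1^P-F_1^{P'}\|$ are at most $C\|P-P'\|$.*

*Proof.* The denominators defining the $\Lambda_j$ are monotone, are at least $M/2$, and differ between $P$ and $P'$ by at most $C\|P-P'\|$. Lemma 1 gives $\|\Lambda_j-\Lambda_j'\|\le C\|P-P'\|$. Now apply Lemma 1 to Duhamel's identity (Gill and Johansen, 1990),

$$S^P/S^{P'}-1=-\int(S^P_-/S^{P'})\,d(\Lambda-\Lambda'),$$

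to its analogue for $G$, and to $F_1^P=\int S^P_-\,d\Lambda_1$. □

**Lemma 3** (Pooling). *Suppose that Assumption 1 holds. Let $\bar P,\bar S,\bar G,\bar F_j$ be the averages of the conditional laws and curves under a probability measure $\mu$ on a set $Q$ of covariates. Let $\operatorname{osc}$ denote the diameter in $\|\cdot\|$ of a family of curves over $Q$. Then*

$$\|S^{\bar P}-\bar S\|+\|G^{\bar P}-\bar G\|+\|F_1^{\bar P}-\bar F_1\|\le C\min\{\operatorname{osc}G,\ \operatorname{osc}S+\operatorname{osc}F_1\}.$$

*Proof.* Let $P^*$ be the law generated by $\bar F_1,\bar F_2$ and independent censoring $\bar G$. By the Cauchy–Schwarz inequality, $P^*(X>\tau)=\bar S(\tau)\bar G(\tau)\ge M$. For $j=1,2$,

$$H_j^{\bar P}-H_j^{P^*}=\int\mu(dz)\int_0^\cdot(G_z-\bar G)_-\,d(F_{j,z}-\bar F_j).$$

For $j=0$ the inner integral is $-\int(S_z-\bar S)\,d(G_z-\bar G)$. Each inner integral is at most $C$ times the supremum norm of either factor, directly or by Lemma 1. Apply Lemma 2. □

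## B.2 The smoother

**Lemma 4.** *There is an integer $q_0=q_0(k,\gamma)$ with the following property. Condition on a $\sigma$-field that determines the $x_i$, and suppose $n_*\ge1$. Suppose that the $\Psi_i$ are then independent and right-continuous, with $\|\Psi_i\|_V\le C$ and $\|E\Psi_i-F_1(\cdot\mid x_i)\|\le\beta_i$. On each cube $R$ of side $\bar h$,*

$$\sup_{x\in R}\|\widehat F_1(\cdot\mid x)-F_1(\cdot\mid x)\|\le C(\bar h^\gamma+\bar\beta_R+\Xi_R).$$

*Here $\bar\beta_R$ averages $\beta_i$ over the points kept in $R$, and*

$$E\,\Xi_R\le Cn_*^{-1/2},\qquad E\max_R\Xi_R\le C\{\log(2\bar h^{-k})/n_*\}^{1/2}.$$

*Proof.* Rescale $R$ to the unit cube. A polynomial $f$ of the given degree has Lipschitz constant at most $C\sup|f|$. For large $q_0$, therefore, $|f|\ge\sup|f|/2$ on some subcube. Since every subcube holds $n_*$ points, the normalized Gram matrix of the monomials has a bounded inverse.

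The fit thus has weights of size $O(1/n_*)$ and reproduces polynomials. Taylor's theorem gives the first display, where $\Xi_R$ is the largest, over monomials $f$, of the norm of the average of $f(x_i)(\Psi_i-E\Psi_i)$.

Split each $\Psi_i$ into a difference of bounded nondecreasing processes. For nondecreasing processes, the vectors $(\Psi_i(t))_i$ are ordered coordinatewise in $t$. The squared empirical $L_2$ distance between two of them is then at most $C$ times the difference of their averages, so their $u$-covering number is at most $C/u^2$. Symmetrization and Dudley's entropy bound give $E\,\Xi_R\le Cn_*^{-1/2}$. The bounded differences inequality and a union bound over the $\bar h^{-k}$ cubes give the last claim. □

## B.3 Reduction to testing

Let $R_1,\dots,R_N$ be the cubes of side $\bar h$, so $N=\bar h^{-k}$. Fix a smooth function with values in $[0,1]$, supported in $[1/4,3/4]^k$ and equal to one on $[1/3,2/3]^k$. Let $\psi_l$ be its rescaling to $R_l$. Put $\psi=\sum_l\psi_l$ and $\psi_\omega=\sum_l\omega_l\psi_l$ for $\omega\in\{0,1\}^N$. If $k=0$, take $N=1$ and $\psi_1\equiv1$.

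All our constructions have

$$F_1(t\mid z)=\theta_\omega(x)\,(2t/\tau-1)_+ . \tag{S1}$$

They work for every $M<1$. Increasing $M$ shrinks the classes, so in lower bounds we assume $M\ge1-\alpha/2$.

**Lemma 5.** *Let $\delta\to0$, and let $\mathcal P$ be one of the three classes. Suppose that priors $\Pi_\omega$ on laws of $(Z,O)$ satisfy the following.*

1. *$\Pi_\omega$ gives mass at least $1-\delta^2$ to members of $\mathcal P$ that satisfy (S1).*
2. *The function $\theta_\omega$ is $(s,L)$-Hölder. On $R_l$ it equals $\theta_{\mathbf 0}$ or $\theta_{\mathbf 1}$ according to $\omega_l$, and $|\theta_{\mathbf 1}-\theta_{\mathbf 0}|\ge c\delta$ where $\psi=1$.*
3. *Under the mixtures, $(Z_1,\dots,Z_n)$ has the same law for all $\omega$. There is a covariate event $\mathcal E$ of probability at least $1/2$ such that, given $\mathcal E$, mixtures whose indices differ in one coordinate have Kullback–Leibler divergence at most $K$.*

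*If $K\le1/2$, then $\mathcal R_1(\mathcal P)\gtrsim\delta$ and $\mathcal R_{\rm ITR}(\mathcal P)\gtrsim\delta$. If $N\ge2$ and $K\le(\log N)/10$, then $\mathcal R_\infty(\mathcal P)\gtrsim\delta$.*

*Proof.* We may assume that estimators take values in $[0,1]$. The exceptional prior mass then changes Bayes risks by $O(\delta^2)$, and conditioning on $\mathcal E$ costs at most a factor of two.

Given $\widehat F_1$, let $\widehat\omega(z)$ indicate which of $\theta_{\mathbf 0}(x)$ and $\theta_{\mathbf 1}(x)$ is nearer to $\widehat F_1(\tau\mid z)$. The integrated loss is at least

$$c\delta\sum_l\operatorname{Leb}\{z:\psi_l(x)=1,\ \widehat\omega(z)\ne\omega_l\}. \tag{S2}$$

If $K\le1/2$, Pinsker's inequality shows that the two error probabilities of any test between neighboring indices sum to at least $1/2$. Averaging (S2) over uniform $\omega$ gives at least $c\delta$.

For regimes, use the random law in arm 1. Give arm 0 the same covariate density, no censoring, no competing event, and the CIF (S1) with coefficient $(\theta_{\mathbf 0}+\theta_{\mathbf 1})/2$. This law is in $\mathcal P$. Both arms have $S\ge1-\alpha/2$, so $B\ge\alpha\tau/2$. A trial can be simulated from a sample of arm 1, because the conditional law in arm 0 is known and does not depend on $\omega$. Where $\psi_l=1$, the better arm is determined by $\omega_l$, and choosing the other costs at least $c\delta$. Since $p\ge1/\zeta$, the regret also has a lower bound of the form (S2).

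For supremum loss, compare $\mathbf 0$ with the $N$ unit vectors. Their CIFs are pairwise $c\delta$ apart. When $N\ge2$ alternatives have divergence at most $(\log N)/10$ from the null, every test among them has maximal error probability bounded away from zero (Tsybakov, 2009, Theorem 2.5). □

## B.4 The regression lower bound

Take uniform covariates, no censoring and no competing event. Put $\theta_\omega=\theta+c_1\delta\psi_\omega$, where $\delta=\bar h^\gamma$ and the constants $\theta,c_1$ are small. These laws lie in $\mathcal P_{SG}$, and neighboring ones have divergence at most $Cn\bar h^k\delta^2=Cn\delta^D$.

Choose $\delta^D$ to be a small multiple of $1/n$ or of $\ell_n/n$. Lemma 5 gives, for all three classes,

$$\mathcal R_1,\ \mathcal R_{\rm ITR}\gtrsim n^{-1/D},\qquad \mathcal R_\infty\gtrsim(\ell_n/n)^{1/D}. \tag{S3}$$

When $k=0$, here and below, the supremum bound follows from $\mathcal R_\infty\ge\mathcal R_1$.

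# C Proof of Theorem 1

Each arm has at least $n/3$ patients, except with exponentially small probability. Estimate the CIF in each arm by Algorithm 1 or 2, and choose the arm with the smaller estimated area. Both arms pass Phase 1, so the regret is at most $\tau\zeta$ times the sum of the two integrated errors. Theorems 2 and 3 give the upper bounds.

The lower bounds on $\mathcal R_1$ in those theorems are all proved through Lemma 5, which gives the same bounds for $\mathcal R_{\rm ITR}$. □

# D Proof of Proposition 1

Merge the two causes, and compute the Kaplan–Meier estimator on each slab $R_l\times[0,1]^{d-k}$, with $\bar h^\gamma\asymp(\ell/n)^{1/D}$ and $\ell\in\{1,\ell_n\}$. By Lemma 3, its population version is within $C\bar h^\gamma$ of $S(\cdot\mid z)$ throughout the slab.

Outside an event of probability $O(1/n)$, all slabs contain at least $cn\bar h^k$ patients. Lemma 2 and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality bound the expected stochastic error by $C(n\bar h^k)^{-1/2}$ on each slab. They bound its expected maximum over slabs by $C(\ell_n/n\bar h^k)^{1/2}$. This proves the upper bounds. Section B.4 gives the lower bounds, since $S=1-F_1$ there. □

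# E Proof of Theorem 2

## E.1 Upper bound

**Proposition 2.** *Fix pilot curves from Step 1 of Algorithm 1, and put*

$$r=\|\widetilde S-S(\cdot\mid z)\|+\|\widetilde G-G(\cdot\mid z)\|+\|\widetilde F-F_1(\cdot\mid z)\|.$$

*If $O,O'$ are independent outcomes at covariates $z,z'$, then $\|\Psi\|_V\le C$ and*

$$\|E\Psi-F_1(\cdot\mid z)\|\le C(r^2+|z-z'|^s).$$

*Proof.* The pilots are monotone and $\widetilde S\widetilde G\ge M/2$. Hence $K_1$, $K_2$, $W$ and $\Psi$ have bounded $\|\cdot\|_V$ norms.

First let $z'=z$. Put $a=S/\widetilde S$ and $b=G/\widetilde G$. Both have bounded variation norms and are within $Cr$ of one. We have $\Pr(X\ge u\mid z)=S_-G_-$ and $E\,dN_j=G_-\,dF_j$. The product rule therefore gives the means

$$k_1=EK_1=\int b_-\,da,\qquad k_2=EK_2=ab-1-k_1=\int a\,db,\qquad EW=\int b_-\,dF_1 .$$

Write $k_1=a-1+e$, where $e=\int(b_--1)\,da$ satisfies $\|e\|_V\le Cr$. It follows that $\|k_1\|+\|k_2\|\le Cr$, and that $I=\int k_1\,dk_2$ satisfies $\|I\|_V\le Cr$.

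The key identity is

$$k_2-I-(b-1)=\int(a-ak_1-1)\,db=-\int\{(a-1)^2+ae\}\,d(b-1).$$

The last integrand has $\|\cdot\|_V$ norm at most $Cr$. By Lemma 1,

$$\|k_2-I-(b-1)\|\le Cr^2. \tag{S4}$$

Independence and Fubini's theorem give

$$E\Psi=\int(1-k_2)_-\,b_-\,dF_1+\int I_-\,d\widetilde F .$$

By Lemma 1, replacing $\widetilde F$ by $F_1$ costs at most $Cr^2$. By (S4),

$$(1-k_2)b+I-1=\{(b-1)-k_2+I\}-k_2(b-1)=O(r^2).$$

Thus $\|E\Psi-F_1\|\le Cr^2$.

If $z'\ne z$, only $k_2$ changes. With primes denoting quantities at $z'$,

$$k_2'-k_2=\int(a'-a)\,db'+\int a\,d(b'-b).$$

This has norm at most $C|z-z'|^s$ by Assumption 3 and Lemma 1. One more use of Lemma 1 bounds the resulting change in $E\Psi$ by $C|z-z'|^s$. □

Let $r(z)$ be the pilot error at $z$. For a pilot cube $Q$ with empirical law $\widehat P_Q$ and pooled law $\bar P_Q$, Lemmas 2 and 3 give

$$\sup_{z\in Q}r(z)\le C(h_0^s+\|\widehat P_Q-\bar P_Q\|).$$

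We take the norm to be one for an empty cube. The bound also covers the other default case, in which the norm is at least $M/6$. The binomial lower tail and the DKW inequality give, for every fixed $q\ge2$,

$$E\sup_{z\in Q}r(z)^q\le C_qn^{-q/(2+d/s)}.$$

In particular $E\,r(z)^2\le C\delta$, because $D\ge2$. If $k\ge1$, then $D>2$. There are at most $n$ pilot cubes, so for large $q$ we also have

$$E\sup_zr(z)^2\le C_qn^{2/q}n^{-2/(2+d/s)}\le C\delta .$$

Next we count pairs. Since $nh^d\le C$, each cell contains a pair with probability at least $c(nh^d)^2$. The slab over each subcube contains at least $c\bar h^kh^{-d}$ whole cells. Its expected number of pairs is therefore at least

$$cn^2h^d\bar h^k\asymp\min(n^2\delta^{d/s},n)\,\delta^{k/\gamma}\ge\ell\,\delta^{-2}.$$

Multinomial counts are negatively associated. So are increasing functions of the individual counts, and their sums obey Chernoff's bounds (Dubhashi and Ranjan, 1998). As $\delta^{-2}$ grows polynomially, $n_*\ge c\ell\delta^{-2}$ except with probability $O(1/n)$.

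Condition on the first half of the sample and on all covariates. Apply Lemma 4 with $\beta_i=C\{r(Z_i)^2+h^s\}$. The second-half covariates are independent of the pilot, so $E\bar\beta_R\le C\delta$. For $k\ge1$ we also have $E\max_R\bar\beta_R\le C\delta$. For $k=0$ the two losses coincide. Each risk is thus at most $C\delta$ with its choice of $\ell$.

## E.2 Lower bound

By (S3) we may assume $d/s>D$. For $\ell\in\{1,\ell_n\}$ and a small constant $c_2$, choose $h$ so that

$$\delta:=h^s\asymp(c_2\ell/n^2)^{1/(D+d/s)} .$$

Take $\bar h\asymp\delta^{1/\gamma}$ with $\bar h\ge8\delta^{1/\gamma}\ge8h$. Since $d/s>D$, the quantity $nh^d$ tends to zero polynomially. Fix $J\ge2$, depending only on the exponents, such that $n(nh^d)^J\to0$.

Use the grid of side $h$, including the cells just outside $[0,1]^d$. For a vertex $v\in[0,1]^d$, let $\mathcal N(v)$ be the $2^d$ cells around it, and let $n_v$ be the number of sample points in them. Define

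$$w_v(z)=1(|z-v|\le h)\prod_{i=1}^d\cos\frac{\pi(z_i-v_i)}{2h}.$$

These functions are $C/h$-Lipschitz, and $\sum_vw_v^2=1$ on $[0,1]^d$.

**The covariate density.** Under a reference law $\mu$, give the cells independent weights $U_Q$, uniform on $[1,\zeta]$. Let $\bar U$ be their average over the cells inside $[0,1]^d$. Draw $U$ from the law proportional to $\bar U^n\mu(dU)$, and set $p=U_Q/\bar U$ on $Q$. Then $1/\zeta\le p\le\zeta$.

The factor $\bar U^n$ cancels the normalization in the likelihood. Given the covariates, the $U_Q$ are therefore independent, with densities proportional to $u^{n_Q}$, where $n_Q$ is the count in $Q$.

The monomials of degree at most $J$ in $2^d$ weights have an invertible Gram matrix under $\mu$. Hence there are a polynomial $g$ with $|g|\le1$ on $[1,\zeta]^{2^d}$ and a constant $c_0\in(0,1]$ such that

$$E_\mu\{g(U)U^{\mathbf n}\}=c_0\,1(\textstyle\sum_Qn_Q=1)\,E_\mu U^{\mathbf n}\qquad\text{whenever }\textstyle\sum_Qn_Q\le J .$$

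Writing $g_v=g((U_Q)_{Q\in\mathcal N(v)})$, we obtain

$$E(g_v\mid Z_1,\dots,Z_n)=c_0\,1(n_v=1)\qquad\text{whenever }n_v\le J. \tag{S5}$$

**The signs.** Put $m=\lceil1/\delta\rceil$. Assign each vertex $v$ to a cube $R_l$ that contains its first $k$ coordinates, and write $\omega_v=\omega_l$. Given $U$, draw independent pairs of signs $(\xi_{v,j},\xi'_{v,j})$, $j=1,\dots,m$, with uniform marginals and correlation $\omega_vg_v$. Set

$$\xi_j(z)=\sum_vw_v(z)\xi_{v,j},\qquad \xi_j'(z)=\psi(x)\sum_vw_v(z)\xi'_{v,j},\qquad \xi'_0=0 .$$

Because $\bar h\ge8h$, the vertex $v$ is assigned to $R_l$ whenever $\psi_l(x)w_v(z)\ne0$.

**The curves.** Choose small constants $\lambda,\theta>0$, and then a small constant $c_1>0$. Put $q=\exp(-\lambda/m)$, $\eta=c_1/m$ and $\kappa=1+c_0\eta^2\psi_\omega(x)$. Define $S_0=G_0=1$ and

$$S_j=q^j\kappa^{j-1}(1+\eta\xi_j),\qquad G_j=q^j\kappa^{-j}(1+\eta\xi'_j),\qquad \theta_\omega=\theta\kappa^m .$$

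Divide $(0,\tau/2]$ into $2m$ equal intervals.

- On interval $2j-1$, $S$ falls linearly from $S_{j-1}$ to $S_j$ through cause 2, and $G$ is constant.
- On interval $2j$, $G$ falls linearly from $G_{j-1}$ to $G_j$, and $S$ is constant.
- On $(\tau/2,\tau]$, only cause 1 occurs, according to (S1).

The remaining mass of $T$ and $C$ lies beyond $\tau$.

Join two sample points when their distance is at most $3h$. Let $\mathcal E$ be the event that all connected components have at most $J$ points. Its complement requires a point with $J$ others within distance $3Jh$, so $\Pr(\mathcal E^c)\le Cn(nh^d)^J\to0$.

**Proposition 3.** *These priors are supported on $\mathcal P_{SG}$ and satisfy conditions 1 and 2 of Lemma 5.*

**Proposition 4.** *Condition 3 of Lemma 5 holds with $K\le Cn^2h^d\bar h^k\delta^2$.*

Proposition 4 gives $K\le Cn^2\delta^{D+d/s}\le Cc_2\ell$. Also $\log N\ge c\log n$ when $k\ge1$. For small $c_2$, Lemma 5 therefore gives both lower bounds in the display of Theorem 2.

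*Proof of Proposition 3.* The fields $\xi_j,\xi'_j$ are bounded. Hence $\log(S_j/S_{j-1})$ and $\log(G_j/G_{j-1})$ equal $-\{\lambda+O(c_1)\}/m$. For small $c_1$, both sequences decrease, with steps between $c/m$ and $C/m$. The probability of complete follow-up is $(S_m-\theta_\omega)G_m$, which is at least $M$ when $\lambda$ and $\theta$ are small.

Between $z$ and $z'$, each of $\eta\xi_j$, $\eta\xi_j'$ and $\kappa^{\pm j}$, $j\le m$, changes by at most

$$Cc_1h^s\min(1,|z-z'|/h)\le Cc_1|z-z'|^s .$$

This proves Assumption 3 and the $(s,L)$-Hölder property of $\theta_\omega$.

Every derivative of positive order of $u\mapsto(1+c_0\eta^2u)^m$ is at most $Cc_1^2\delta$ on $[0,1]$. The derivatives of $\theta_\omega-\theta$ of order $r\ge0$ are thus at most $C_rc_1^2\delta\bar h^{-r}$. Since $\delta\le\bar h^\gamma$, Assumption 4 follows. Finally, where $\psi=1$, we have $\theta_{\mathbf 1}-\theta_{\mathbf 0}\ge\theta mc_0\eta^2\ge c\delta$. □

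*Proof of Proposition 4.* The law of the covariates does not involve $\omega$. Condition on covariates in $\mathcal E$.

An outcome depends only on the signs at the vertices of its cell, and through them on the weights of the $3^d$ surrounding cells. Points in different components use disjoint sets of these variables. The outcomes of different components are therefore independent.

Classify an outcome as an exit in interval $i\in\{1,\dots,2m\}$, a priority event, or complete follow-up. Within a category, the exit type is fixed and any exit time is uniform, so the category is sufficient. The probabilities of being at risk after each interval are $Y_0=1$ and

$$Y_{2j-1}=q^{2j-1}(1+\eta\xi_j)(1+\eta\xi'_{j-1}),\qquad Y_{2j}=q^{2j}\kappa^{-1}(1+\eta\xi_j)(1+\eta\xi'_j). \tag{S6}$$

Category $i$ has probability $Y_{i-1}-Y_i$. A priority event has probability $\theta_\omega G_m=\theta q^m(1+\eta\xi'_m)$.

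*Isolated points.* Every vertex of the point's cell has $n_v=1$. By (S5),

$$E\,\xi_j\xi'_j=\psi\sum_vw_v^2\,\omega_vc_0=c_0\psi_\omega,\qquad E\,\xi_j\xi'_{j-1}=0 .$$

Thus $EY_i=q^i$ for all $i$, and a priority event has mean probability $\theta q^m$. The outcome law does not depend on $\omega$.

*Components with between 2 and $J$ points.* Give weight $\rho(i)=1/m$ to each interval category and weight one to each of the other two. For a vector $\mathbf i$ of categories, let $\rho(\mathbf i)$ be the product of the weights. The total weight is bounded. Since the curves have steps of order $1/m$, the mixture probabilities satisfy $Q_\omega(\mathbf i)\ge c\rho(\mathbf i)$.

Both $\eta^2$ and $\kappa-1$ are $O(m^{-2})$. By (S6), the probability of category $i$ at $z$ is therefore

$$\rho(i)\{L_i(z)+O(1/m)\},$$

where $L_i(z)$ is affine in the signs, with bounded coefficients that do not depend on $\omega$. For an interval category, it involves only signs indexed by $(v,j)$ with $v$ a vertex of the cell of $z$ and $|2j-i|\le2$. For the other two categories it is constant. Consequently $Q_\omega(\mathbf i)/\rho(\mathbf i)$ equals the mean of a product of such affine functions, up to $O(1/m)$.

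Expand this product into boundedly many monomials in the signs. Each point contributes at most one sign to a monomial. If some index $(v,j)$ occurs an odd number of times in total, the monomial has mean zero. Otherwise, call $(v,j)$ *active* if both $\xi_{v,j}$ and $\xi'_{v,j}$ occur to odd powers. Given $U$, the mean is the product of $\omega_vg_v$ over the active indices. There are three cases.

- With no active index, the mean is one for every $\omega$.
- With one active index, two distinct points lie in $\mathcal N(v)$. Then $2\le n_v\le J$, and the mean is zero by (S5).
- With two or more, the component contains two disjoint pairs of points, and within each pair the categories are intervals at most four apart. The vectors $\mathbf i$ with this property have total weight $O(m^{-2})$.

Hence $|Q_\omega-Q_{\omega'}|/\rho$ is bounded, and it is $O(1/m)$ outside a set of weight $O(m^{-2})$. It follows that

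$$\mathrm{KL}(Q_\omega,Q_{\omega'})\le\sum_{\mathbf i}\frac{\{Q_\omega(\mathbf i)-Q_{\omega'}(\mathbf i)\}^2}{Q_{\omega'}(\mathbf i)}\le\frac{C}{m^2}. \tag{S7}$$

*Counting components.* Suppose that $\omega$ and $\omega'$ differ only in coordinate $l$. If a component has no point with $x\in R_l$, then $\kappa$ is unchanged at its points, and no sign $\xi'_{v,j}$ assigned to $R_l$ enters its law. Its law is therefore unchanged.

The number of remaining components of size at least two is at most the number of ordered pairs within distance $3h$ whose first member has $x\in R_l$. This number has mean at most $Cn^2h^d\bar h^k$. Multiplying by (S7) and dividing by $\Pr(\mathcal E)$ completes the proof. □

**Uniform covariates.** If $d/s\le D+1$, the last claim of Theorem 2 follows from Section B.4. Otherwise, repeat the construction with $p\equiv1$, $g_v\equiv1$ and $c_0=1$. Isolated points are matched as before. Monomials with one active index no longer vanish, but they occur only on a set of weight $O(1/m)$.

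Thus (S7) holds with $C/m$, and $K\le Cn^2\delta^{D-1+d/s}$. Take $\delta$ to be a small multiple of $n^{-2/(D-1+d/s)}$. Again $nh^d\to0$ polynomially, and Lemma 5 applies. This completes the proof of Theorem 2. □

**Remark 1.** Let $d>4s$. In the uniform construction, take $k=0$, $m=1$ and $\eta=c_1h^s$. The curves are then linear on three fixed intervals, and the two CIFs differ by $\theta\eta^2$. Isolated points are matched exactly. For larger components, the terms linear in $\eta$ have mean zero, so the mixture probabilities differ by $O(\eta^2)$. These probabilities are bounded below, and hence $K\le Cn^2h^{d+4s}$. Taking $h$ to be a small multiple of $n^{-2/(d+4s)}$ in Lemma 5 gives the lower bound $cn^{-4s/(d+4s)}$.

# F Proof of Theorem 3

## F.1 Upper bound

We use the classical martingale argument of Aalen and Johansen (1978) to bound the bias in a cell. Let $\widehat S,\widehat F_1,\widehat\Lambda_j$ be computed from $m$ independent outcomes with law $P$, where $P(X>\tau)\ge M$. Fix $t\le\tau$, and put

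$$f(u)=\{F_1^P(t)-F_1^P(u)\}/S^P(u)\in[0,1],\qquad u\le t.$$

Then $df=f\,d\Lambda-d\Lambda_1$, so

$$d(\widehat F_1+\widehat Sf)=\widehat S_-\{d(\widehat\Lambda_1-\Lambda_1)-f\,d(\widehat\Lambda-\Lambda)\}.$$

Stopped at the largest observed time, the right side is an integral of bounded predictable processes against counting-process martingales. The stopped process therefore has mean $F_1^P(t)$ at time $t$. It lies in $[0,1]$ and equals $\widehat F_1(t)$ whenever some patient has $X>\tau$. Hence

$$\|E\widehat F_1-F_1^P\|\le(1-M)^m . \tag{S8}$$

Take the multiple in Algorithm 2 large. Then, except with probability $O(1/n)$, every cell has enough patients for (S8) to be at most $1/n$. Given the cell memberships, the cells are independent, and the outcomes in a cell are a sample from its pooled law.

In either class, Lemma 3 and (S8) show that each pseudo-curve has bias at most $C(h^s+1/n)$. Also $n_*\ge c\bar h^kh^{-d}\ge cn\bar h^k/\log n$. Lemma 4 bounds the supremum risk by

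$$C\{\bar h^\gamma+h^s+(\log^2n/n\bar h^k)^{1/2}\}\le C(\log^2n/n)^{\nu_1}.$$

## F.2 Lower bound

By (S3), it suffices to prove the bound $n^{-s/d-\varepsilon}$. We do so with uniform covariates and a CIF that does not depend on $z$. Such a CIF satisfies Assumption 4 for every $k$, so we may use Lemma 5 with $N=1$.

Fix an integer $J$. Put $h\asymp n^{-(1+2/J)/d}$ and $\delta=h^s/\log^2n$, and use the grid and the functions $w_v$ of Section E.2. Let $\mathcal E$ be the event that $n_v\le J$ for every vertex. Then $\Pr(\mathcal E^c)\le Ch^{-d}(nh^d)^{J+1}=O(1/n)$.

**Variables at one vertex.** Let $\lambda>0$ be small, and let $U_1,\dots,U_{J+1}$ be independent and uniform on $[1,\exp(2^{-d}\lambda)]$. A monomial $U^{\mathbf n}$ of degree at most $J$ omits at least one variable. Let $j(\mathbf n)$ be the first index it omits. Let $g_j$ be the polynomial of degree at most $J$ determined by

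$$E\{g_j(U)U^{\mathbf n}\}=1\{j(\mathbf n)=j\}\,EU^{\mathbf n}$$

for all such monomials. The polynomial $\sum_jg_j-1$ is orthogonal to all of them, so it vanishes. Thus

$$\sum_jg_j=1,\qquad E\{g_j(U)U^{\mathbf n}\}=0\ \text{ if }n_j\ge1. \tag{S9}$$

Let $f$ be the joint density of $J+1$ independent Laplace variables with scale $C_1\delta$, and let $\mathbf e_j$ be the $j$th unit vector. For $\omega\in\{0,1\}$, draw $\xi=(\xi_1,\dots,\xi_{J+1})$ given $U$ from

$$f_\omega(\xi\mid U)=\sum_jg_j(U)\,f(\xi-\omega\delta\mathbf e_j),\qquad\text{and set }\ \xi_0=\sum_{j\ge1}\xi_j-\omega\delta .$$

The weights $g_j$ may be negative, but they are bounded and sum to one. Therefore

$$|f_\omega/f-1|\le\{\exp(1/C_1)-1\}\sum_j\sup|g_j|\le1$$

for large $C_1$. So $f_\omega$ is a probability density, and $f_\omega\le2f$.

**Proposition 5.** *Let $U^{\mathbf n}$ have degree at most $J$. Let $\varphi$ be a bounded function of $\xi_0$ and of those $\xi_j$ with $n_j\ge1$. Then $E(U^{\mathbf n}\varphi)$ does not depend on $\omega$.*

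*Proof.* Let $E_0$ denote expectation when $\omega=0$. Let $E_j$ denote expectation under the $j$th shifted density, with $\xi_0=\sum_{i\ge1}\xi_i-\delta$. For $\omega=1$,

$$E(U^{\mathbf n}\varphi)=\sum_jE(g_jU^{\mathbf n})\,E_j\varphi .$$

If $n_j\ge1$, the coefficient is zero by (S9). If $n_j=0$, then $\varphi$ does not involve $\xi_j$. The other variables, including $\xi_0$, have the same joint law under $E_j$ as under $E_0$, so $E_j\varphi=E_0\varphi$. The sum therefore equals $\sum_jE(g_jU^{\mathbf n})E_0\varphi=E(U^{\mathbf n})E_0\varphi$. □

**The curves.** Draw independent copies $(U_{v,j},\xi_{v,j})$ at all vertices. For $j=0,\dots,J+1$, let $\xi_j(z)$ be $\sum_vw_v(z)^2\xi_{v,j}$, truncated to $[-\lambda/2,\lambda/2]$. For $j=1,\dots,J+1$, put

$$b_j(z)=\exp\{-\lambda+\xi_j(z)\},\qquad Y_j(z)=\exp(-3\lambda j)\prod_vU_{v,j},$$

where the product is over the vertices of the cell containing $z$. With $y=\exp\{-3\lambda(J+2)\}$, we have

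$$1\ge Y_1\ge Y_1b_1\ge Y_2\ge\dots\ge Y_{J+1}\ge Y_{J+1}b_{J+1}\ge y .$$

Let the at-risk probability $SG$ pass linearly through these values on $2J+3$ equal subintervals of $(0,\tau/2]$. For $\mathcal P_S$, the steps from $Y_j$ to $Y_jb_j$ are competing events and the other steps are censoring. For $\mathcal P_G$, exchange these roles. The curve required to be smooth then takes the values $b_1\cdots b_j$ at the breakpoints, and the other curve absorbs the discontinuities in $z$.

On $(\tau/2,\tau]$, let only priority events occur, uniformly in time. For a small constant $\theta$, give them observed probability

$$\theta y\exp\{-\xi_0(z)\}\ \text{ for }\mathcal P_S,\qquad \theta y\exp\{\xi_0(z)\}\ \text{ for }\mathcal P_G .$$

This defines a valid law, which satisfies Assumption 1 when $\lambda$ and $\theta$ are small.

Since $f_\omega\le2f$, all $|\xi_{v,j}|$ are at most $C\delta\log n=o(h^s)$ with prior probability at least $1-\delta^2$. On that event no truncation occurs, and the $\xi_j(z)$ are $s$-Hölder with constant $o(1)$. Because $\sum_vw_v^2=1$, we also have

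$$b_1\cdots b_{J+1}=\exp\{-(J+1)\lambda+\xi_0(z)+\omega\delta\}.$$

The value $F_1(\tau\mid z)$ is the observed probability of a priority event divided by $G(\tau/2\mid z)$. This denominator is $y/(b_1\cdots b_{J+1})$ for $\mathcal P_S$ and $b_1\cdots b_{J+1}$ for $\mathcal P_G$. Hence

$$F_1(\tau\mid z)=\begin{cases}\theta\exp\{-(J+1)\lambda+\omega\delta\}&\text{for }\mathcal P_S,\\ \theta y\exp\{(J+1)\lambda-\omega\delta\}&\text{for }\mathcal P_G .\end{cases}$$

In each case the CIF is deterministic, does not depend on $z$, and changes by order $\delta$ with $\omega$. Conditions 1 and 2 of Lemma 5 follow.

**The mixtures coincide on $\mathcal E$.** Condition on covariates in $\mathcal E$. As before, the outcome categories are sufficient. Each category probability is a fixed linear combination of

$$1,\qquad Y_j(z),\qquad Y_j(z)b_j(z),\qquad \exp\{\pm\xi_0(z)\}.$$

Expand the likelihood into products with one such factor per patient.

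Fix a vertex $v$ and the variables at all other vertices. At most $J$ patients involve the variables at $v$. For $j\ge1$, the variable $\xi_{v,j}$ enters only through a factor $Y_jb_j$, which also contains $U_{v,j}$. Each product therefore has the form in Proposition 5.

Switching the vertices from $\omega=0$ to $\omega=1$ one at a time thus leaves the mixture likelihood unchanged. Lemma 5 applies with $K=0$ and gives

$$\mathcal R_1,\ \mathcal R_{\rm ITR}\gtrsim n^{-(1+2/J)s/d}/\log^2n .$$

Choosing $J$ with $2s/(Jd)<\varepsilon$ completes the proof. □
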